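# Searching for Arms on the Job

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision maker pulls one arm per period while search, running in parallel, brings new arms. The arms evolve independently. Their expected rewards are bounded, nonnegative, and do not rise on average when they are pulled, as in Bayesian learning about a nonnegative quality. Arrivals are unrestricted: they may depend on calendar time, on past pulls, and on the outcomes of those pulls. Performance is measured against the value of the realized arrival sequence to someone who knows that sequence in advance.

For every discount factor $\delta$, I determine the largest fraction of this benchmark that a policy can guarantee, and show that an index policy guarantees it. For $\delta>1/2$, the fraction is $1/(4\delta)$ and the policy is the Gittins rule computed with discount factor $2\delta-1$. For $\delta\le 1/2$, the fraction is $1-\delta$ and the policy is myopic. The ordinary Gittins rule guarantees at most $1-\delta$. The upper bounds use arrivals that respond to the decision maker's successes. The guarantee extends to gross rewards when search is costly and chosen optimally, provided that pulls do not affect the search technology itself.

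## 1 Introduction

People often look for new options while they continue to use the ones they have. A worker learns about her match with an employer and receives outside offers at the same time. A laboratory tests one compound while its chemists develop others. A platform learns which product to feature as sellers keep joining. The decision maker seldom knows the process that generates these options. It changes over time, and it may react to her own results, as when a successful compound suggests a family of related ones.

Fershtman and Pavan (2019) characterize optimal experimentation when the set of arms is endogenous. In their model, search takes the place of a pull. Its technology is known, stays frozen when unused, and does not depend on what the pulls reveal. These assumptions make search one more arm, with an index of its own. This paper asks how to experiment when search runs alongside the pulls and nothing is assumed about its technology.

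The difficulty is that an experiment is an investment, and a later arrival can make it obsolete. A decision maker who ignores this risk can be kept experimenting almost indefinitely, because each success is followed by new arms that look slightly better. One who stops experimenting gives up the gains from learning.

The main result identifies the right compromise for *learning arms*, whose expected rewards are bounded nonnegative supermartingales. I compare the decision maker's payoff with that of a rival who receives independent copies of the same arms on the same dates, and who knows all the arrivals beforehand. The largest fraction of the rival's payoff that she can secure in every environment is

$$
c(\delta)=\begin{cases}1-\delta & \text{if } \delta\le 1/2,\\[2pt] 1/(4\delta) & \text{if } \delta>1/2.\end{cases}
$$

She secures it by computing Gittins indices as though she were twice as impatient, replacing $1-\delta$ with $\min\{2(1-\delta),1\}$. This rule uses no information about the search technology. No other policy has a better guarantee, even one that is randomized, depends on the whole history, and is designed with knowledge of the technology. As $\delta\to1$, the rule's guarantee tends to $1/4$, while that of the ordinary Gittins rule tends to zero.

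The factor two has a simple heuristic explanation. Suppose a patient decision maker leaves her best known arm only for an experiment that is $\beta$ times as valuable. She then passes up opportunities worth almost $\beta$ times her current reward. She can also be kept experimenting a fraction $1/\beta$ of the time without her rewards growing faster than she discounts them. Her share is about $(1-1/\beta)/\beta$, which is largest at $\beta=2$.

The argument also covers costly search. Whatever policy is used to coordinate search and pulls, the index rule can be paired with a search rule that has the same expected cost and yields at least a fraction $c(\delta)$ of the rewards. This requires that the pulls not affect the search technology itself.

The sense of optimality here is worst-case. The rule need not maximize expected payoffs for a given technology. Moreover, the proof that $c(\delta)$ cannot be improved uses arrivals that depend on outcomes. For exogenous arrivals the guarantee holds, but I do not show that it is the best possible.

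Section 2 sets out the model. Section 3 proves the guarantee and its optimality. Section 4 introduces costly search, Section 5 records two further extensions, and Section 6 concludes. Two auxiliary lemmas are proved in the Appendix.

**Related literature.** The index theorem of Gittins and Jones (1974) has been extended to i.i.d. arrivals by Whittle (1981), to branching arms by Weiss (1988) and Keller and Oldale (2003), and to deliberate search by Fershtman and Pavan (2019, 2025) and Greminger (2022). These results give exact optimality for known technologies with particular structures. I am not aware of an earlier constant guarantee for discounted Bayesian bandits with unrestricted arrivals. The proof below starts from the integral formula for the payoff of an index policy, which is due to Whittle (1980) and is central to Fershtman and Pavan's analysis. It also uses Weber's (1992) prevailing charges.

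The closest approximation results concern other objectives. Megow and Vredeveld (2014) obtain a factor of two for Gittins scheduling of jobs with release dates, under weighted completion time. Bowers, Lindgren, and Waggoner (2025) and Chawla, Christou, and Dang (2025) obtain constant factors for undiscounted selection from a set of alternatives that is known in advance. The fact that Bayesian arms yield their rewards early is used by Farias and Madan (2011) and Guha and Munagala (2013). Goel, Khanna, and Null (2009) use Gittins indices with a suitably chosen discount factor to approximate finite-horizon problems.

The benchmark is that of an adaptive offline adversary in competitive analysis (Ben-David et al., 1994). The construction behind Theorem 2 is in the spirit of the escalating sequences that give a factor of four in online scheduling (Baruah et al., 1992; Woeginger, 1994). Schlag and Zapechelnyuk (2021) apply a ratio criterion to sequential search from an unknown distribution, where values are observed on arrival.

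## 2 Model

**Arms.** Periods are indexed by $t=0,1,\dots$. Each arm has a state $\omega$ in a Borel space $\Omega$, which records its type and everything learned about it. Pulling an arm in state $\omega$ yields expected reward $m(\omega)$ and moves the arm to a state $\omega'$ drawn from a kernel $P(\cdot\mid\omega)$. Given $\omega$, this draw is independent of the past. Idle arms keep their states. The decision maker pulls one available arm per period. An arm that always pays zero is available throughout.

**Condition 1 (Learning arms).** The function $m$ is bounded and nonnegative, and $\mathbb E[m(\omega')\mid\omega]\le m(\omega)$ for all $\omega$.

**Search.** At the start of each period, a finite and possibly empty set of new arms arrives. The arrivals in period $0$ form the initial pool. The decision maker observes the initial state $\xi_i$ of each new arm $i$ and may pull it at once. Arms remain available forever.

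A *search technology* is any measurable, possibly random, rule that determines the period-$t$ arrivals from the earlier arrivals, pulls, and outcomes. An *environment* consists of $(\Omega,P,m)$ and a search technology.

**Policies and payoffs.** A policy $\chi$ chooses an arm, possibly at random, as a function of the history. Let $m_t$ be the expected reward of the arm pulled in period $t$. For a discount factor $\delta\in(0,1)$, the payoff is

$$
R^\chi=(1-\delta)\,\mathbb E^\chi\Big[\sum_{t\ge0}\delta^t m_t\Big].
$$

**The benchmark.** Let $\sigma$ be the realized sequence of arrival dates and initial states. Give each arm a *duplicate* with the same arrival date and initial state, and with independent transitions. A *rival* is told $\sigma$ at the outset and pulls one available duplicate per period. He learns a duplicate's transitions only by pulling it. Let $B^\chi$ be the supremum of his expected payoff, discounted and normalized like $R^\chi$. The superscript is needed because the law of $\sigma$ may depend on $\chi$.

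A rule for choosing arms *guarantees* $c$ if $R^\chi\ge c\,B^\chi$ in every environment that satisfies Condition 1.

### 2.1 Discussion

1. *Learning.* Condition 1 holds with equality when each arm has a fixed, bounded, nonnegative quality and $m$ is its posterior mean. Priors and signals are arbitrary and may differ across arms. The condition also allows safe arms and arms that wear out. The bound on $m$ does not enter the guarantee.

2. *Exogenous arrivals.* If arrivals do not depend on pulls or outcomes, then $B^\chi$ does not depend on $\chi$ and is at least the payoff of the optimal policy. A guarantee is then an approximation guarantee for the usual Bayesian problem, whatever the arrival process.

3. *Feedback.* If arrivals depend on outcomes, $B^\chi$ measures the opportunities that the decision maker actually received. It does not count those that a different policy might have generated. Section 4 makes that second comparison when she controls search.

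## 3 Optimal guarantee and index policy

For a discount factor $\rho\in[0,1)$, the Gittins index of an arm in state $\omega$ is

$$
\mathcal G_\rho(\omega)=\sup_{\tau\ge1}\frac{\mathbb E\big[\sum_{k<\tau}\rho^k m(\omega_k)\mid\omega_0=\omega\big]}{\mathbb E\big[\sum_{k<\tau}\rho^k\mid\omega_0=\omega\big]},
$$

where $\omega_k$ is the arm's state after $k$ pulls and $\tau$ is a stopping time. The *$\rho$-index policy* always pulls an available arm with the highest $\mathcal G_\rho$, breaking ties by a fixed rule. Since $\mathcal G_0=m$, the $0$-index policy is myopic.

### 3.1 Cautionary examples

**Example 1 (Long shots).** A *long shot* has quality $\mu y/\eta$ with probability $\eta$, and quality zero otherwise. It pays its quality at every pull, so the first pull reveals it. Its initial expected reward is $\mu y$, and its index is

$$
\mathcal G_\rho=\frac{\mu y}{1-\rho+\rho\eta}. \tag{1}
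$$

For small $\eta$, the ordinary Gittins policy leaves a safe reward $y$ for a long shot whose expected reward is only about $(1-\delta)y$. This is correct if a success will be enjoyed forever. Suppose instead that each success brings a new generation of long shots, scaled up to match it. The decision maker then keeps postponing the use of her successes. Proposition 1 quantifies the loss.

The next example shows why a restriction such as Condition 1 is needed.

**Example 2 (Delayed rewards).** A project arrives in period $0$. It pays zero on its first $T$ pulls and $\delta^{-T}$ on every later pull, so it is worth $1$ if pursued without interruption. In each period $t<T$, an arm that pays $\varepsilon\delta^{-t}$ once, and nothing afterwards, arrives provided that the decision maker has so far skipped the project fewer than $S$ times.

She earns at most $\varepsilon S$ from the one-time arms. Indeed, she pulls at most $S-1$ of them before the last one arrives, and earns at most $\varepsilon$ from them thereafter.

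If she skips the project $S$ times before period $T$, her payoff is at most $\delta^S+\varepsilon S$, while the rival can earn $1$. Otherwise all $T$ one-time arms arrive. Her payoff is then at most $1+\varepsilon S$, while the rival can earn $(1-\delta)\varepsilon T$. Taking $S$ large, then $\varepsilon$ small, and then $T$ large makes both ratios arbitrarily small. Thus no policy secures a positive fraction of the benchmark for general nonnegative rewards.

### 3.2 Optimal policy

**Definition 1.** The policy $\chi^*$ is the $\rho^*$-index policy, where $\rho^*=\max\{2\delta-1,0\}$.

**Theorem 1.** *In every environment satisfying Condition 1,*
$$R^{\chi^*}\ge c(\delta)\,B^{\chi^*}.$$

**Theorem 2.** *For every $c>c(\delta)$, there is an environment satisfying Condition 1 in which every policy $\chi$ has $R^\chi<c\,B^\chi$. The environment has finitely many arm types, each a safe arm or a long shot, and its arrivals depend on the decision maker's past successes.*

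Together, the theorems say that $\chi^*$ has the largest possible guarantee.

### 3.3 Proof of Theorem 1

Fix a strategy for the rival, and let $\tilde R$ be his payoff. Write $R=R^{\chi^*}$. Steps 1–3 treat $\delta>1/2$. For each reward level $v$, they construct an auxiliary queue whose busy time bounds the rival's payoff from above and the decision maker's payoff from below. Step 4 treats $\delta\le1/2$.

It is convenient to draw the whole path of each duplicate when it arrives, together with an independent uniform variable $U_i$ that neither agent observes. Let $\mathcal F_t$ contain the arrivals through period $t$, the decision maker's pulls and outcomes before $t$, and the paths and variables $U_i$ of the duplicates that have arrived by $t$. Only three properties of the joint law are used.

- **(P1)** Given $\mathcal F_t$, the arm that the decision maker pulls in period $t$ moves according to $P$.
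- **(P2)** Given $\mathcal F_{t-1}$, the outcome of her pull in period $t-1$, and the initial states of the period-$t$ arrivals, the paths of the new duplicates are independent Markov chains with kernel $P$.
- **(P3)** Given a duplicate's states $\tilde\omega_0,\dots,\tilde\omega_k$ and the dates $T_0,\dots,T_k$ of the rival's first $k+1$ pulls of it, $\tilde\omega_{k+1}$ has law $P(\cdot\mid\tilde\omega_k)$. Here $T_k=\infty$ if that pull never occurs.

In Steps 1–3, set $\rho=2\delta-1\in(0,1)$, $\mathcal G=\mathcal G_\rho$, and $r=\delta/\rho$. Then

$$
1-\rho=2(1-\delta),\qquad \delta-\rho=1-\delta,\qquad r-1=\frac{1-\delta}{\rho}.
$$

**Step 1: The decision maker's payoff.** For $v\ge0$ and a path $(\omega_k)$ of an arm, let

$$
L(v)=\inf\{k\ge0:\mathcal G(\omega_k)\le v\},\qquad F(\omega,v)=\mathbb E\big[\rho^{L(v)}\mid\omega_0=\omega\big],
$$

with $\rho^\infty=0$. I use the following known formula (Whittle, 1980; see also Lemma 1 of Fershtman and Pavan, 2019). Consider a fixed finite pool with states $(\omega_i)$ that includes the zero arm. The payoff of the $\rho$-index policy, discounted by $\rho$ and multiplied by $1-\rho$, is

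$$
\int_0^\infty\Big(1-\prod_iF(\omega_i,v)\Big)\,dv. \tag{2}
$$

Let $f_t^-(v)$ and $f_t(v)$ be the product in (2) over the decision maker's pool just before and just after the period-$t$ arrivals. Let $V_t^-$ and $V_t$ be the corresponding integrals. Thus $f_0^-=1$, $V_0^-=0$, and $0\le f_t\le f_t^-\le1$.

**Lemma 1.** *For all $t$ and $v$,*

$$
\rho\,\mathbb E[f_{t+1}^-(v)\mid\mathcal F_t]\le f_t(v). \tag{3}
$$

*Moreover, $2\delta R=\int_0^\infty Z(v)\,dv$, where*

$$
Z(v)=\sum_{t\ge0}\delta^t\,\mathbb E\big[1-\delta+\rho f_t^-(v)-\delta f_t(v)\big]. \tag{4}
$$

**Proof of Lemma 1.** If $\mathcal G(\omega)>v$, then $F(\omega,v)=\rho\,\mathbb E[F(\omega',v)\mid\omega]$. Otherwise $F(\omega,v)=1$. Only the pulled arm changes state, so (P1) gives (3).

The arm that $\chi^*$ pulls is the one that the $\rho$-index policy would pull if the pool were fixed. Hence

$$V_t=(1-\rho)m_t+\rho\,\mathbb E[V_{t+1}^-\mid\mathcal F_t].$$

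Multiply by $\delta^{t+1}$, take expectations, and sum over $t$. Since $V_0^-=0$,

$$
2\delta R=\sum_{t\ge0}\delta^t\,\mathbb E[\delta V_t-\rho V_t^-].
$$

Substituting (2) gives (4). The bracket in (4) equals $(1-\delta)(1-f_t)+\rho(f_t^--f_t)\ge0$, so sums, expectations and the integral may be interchanged. □

**Step 2: The rival's payoff.** Consider one duplicate, with path $(\tilde\omega_k)$ and pull dates $(T_k)$. Define

$$
q_k=\delta^{T_k-k},\qquad \tilde m_k=m(\tilde\omega_k),\qquad \gamma_k=\min_{j\le k}\mathcal G(\tilde\omega_j).
$$

The sequence $(q_k)$ is nonincreasing and lies in $[0,1]$. The duplicate contributes $(1-\delta)\sum_k\delta^k\,\mathbb E[q_k\tilde m_k]$ to $\tilde R$.

By (P3) and Condition 1,

$$\mathbb E[q_{k+1}\tilde m_{k+1}]\le\mathbb E[q_k\tilde m_{k+1}]\le\mathbb E[q_k\tilde m_k].$$

The distribution $((1-\rho)\rho^k)_k$ is stochastically smaller than $((1-\delta)\delta^k)_k$. Therefore

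$$
(1-\delta)\sum_k\delta^k\,\mathbb E[q_k\tilde m_k]\le(1-\rho)\sum_k\rho^k\,\mathbb E[q_k\tilde m_k]. \tag{5}
$$

This is the only use of the supermartingale property in Steps 1–3. The next lemma is the standard bound by prevailing charges (Weber, 1992).

**Lemma 2.** $\sum_k\rho^k\,\mathbb E[q_k\tilde m_k]\le\sum_k\rho^k\,\mathbb E[q_k\gamma_k]$.

The proof is in the Appendix. Now $\gamma_k>v$ exactly when $k<L(v)$, where $L(v)$ is computed on the duplicate's path. By (5) and Lemma 2, the duplicate's contribution is at most

$$
2(1-\delta)\int_0^\infty\mathbb E\Big[\sum_{k<L(v)}\rho^kq_k\Big]dv. \tag{6}
$$

The following lemma replaces these $L(v)$ pulls, discounted by $\rho$, with a number of pulls discounted by $\delta$. It also controls an exponential moment of that number.

**Lemma 3.** *For each $\ell\in\{1,2,\dots,\infty\}$, there is a positive random integer $N(\ell)$ with the following properties.*

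*(a) For every nonincreasing sequence $(q_k)$ in $[0,1]$,*
$$\sum_{k<\ell}\rho^kq_k\le\mathbb E\Big[\sum_{k<N(\ell)}\delta^kq_k\Big].$$

*(b) $\mathbb E\big[r^{N(\ell)}\big]\le(2\rho-\rho^\ell)/\rho^2$.*

The proof is in the Appendix. Set $N(0)=0$. For duplicate $i$, use $U_i$ to draw $N_i(v)=N(L_i(v))$.

For each $v$, consider a queue that receives $N_i(v)$ units of work when arm $i$ arrives, and serves one unit in every period in which it is nonempty. Suppressing $v$, its workloads before and after the period-$t$ arrivals satisfy

$$
W_0^-=0,\qquad W_t=W_t^-+\sum_{i\text{ arriving at }t}N_i,\qquad W_{t+1}^-=(W_t-1)^+.
$$

Let $T_{i,k}$ denote the rival's pull dates for duplicate $i$. On every path,

$$
\sum_i\sum_{k<N_i}\delta^{T_{i,k}}\le\sum_{t\ge0}\delta^t\,\mathbf 1\{W_t\ge1\}. \tag{7}
$$

To see this, call the first $N_i$ pulls of each duplicate $i$ *counted*. Fix $t$, and let $s\le t$ be the last period with $W_s=0$, taking $s=-1$ if there is none. By period $s$, the queue has served all the work that has arrived, which is at least the number of counted pulls so far. In periods $s+1,\dots,t$, it serves one unit per period, while the rival makes at most one counted pull per period. So, through every date, there are at least as many busy periods as counted pulls. Summation by parts gives (7).

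Combine (6), Lemma 3(a), the identity $\delta^kq_k=\delta^{T_k}$, and (7). This yields

$$
\tilde R\le2\int_0^\infty Q(v)\,dv,\qquad\text{where } Q(v)=(1-\delta)\sum_{t\ge0}\delta^t\Pr\big(W_t(v)\ge1\big). \tag{8}
$$

**Step 3: Comparing the two payoffs.**

**Lemma 4.** *$Q(v)\le Z(v)$ for every $v\ge0$.*

**Proof of Lemma 4.** Fix $v$, and consider an arm arriving in state $\xi$. Write $F=F(\xi,v)$. If $\mathcal G(\xi)\le v$, then $F=1$ and $N_i=0$. Otherwise $L_i\ge1$, and Lemma 3(b) gives $\mathbb E[r^{N_i}\mid\xi]\le(2\rho-F)/\rho^2$. Since $F(2\rho-F)\le\rho^2$, in both cases

$$
F\cdot\mathbb E[r^{N_i}\mid\xi]\le1.
$$

The arrival multiplies $f$ by $F$ and multiplies $r^W$ by $r^{N_i}$. By (P2),

$$
\mathbb E\big[f_t\,r^{W_t}\big]\le\mathbb E\big[f_t^-\,r^{W_t^-}\big]. \tag{9}
$$

Define

$$
\Phi_t=\rho\,\mathbb E\big[f_t^-\,(r^{W_t^-}-1)\big].
$$

Then $\Phi_t\ge0$ and $\Phi_0=0$. For every integer $W\ge0$,

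$$\delta\,r^{(W-1)^+}=\rho\,r^W+(1-\delta)\,\mathbf 1\{W=0\}.$$

The workload $W_{t+1}^-$ is $\mathcal F_t$-measurable. Using (3), then this identity, and then (9) together with $f_t\le1$,

$$
\begin{aligned}
\delta\Phi_{t+1}&\le\delta\,\mathbb E\big[f_t\,(r^{(W_t-1)^+}-1)\big]\\
&=\mathbb E\big[\rho f_t\,r^{W_t}+(1-\delta)f_t\mathbf 1\{W_t=0\}-\delta f_t\big]\\
&\le\Phi_t+\mathbb E\big[\rho f_t^--\delta f_t\big]+(1-\delta)\Pr(W_t=0).
\end{aligned}
$$

In particular, each $\Phi_t$ is finite. Rearranging,

$$
(1-\delta)\Pr(W_t\ge1)\le\mathbb E\big[1-\delta+\rho f_t^--\delta f_t\big]+\Phi_t-\delta\Phi_{t+1}.
$$

Multiply by $\delta^t$ and sum over $t<T$. The terms in $\Phi$ add up to $-\delta^T\Phi_T\le0$. Letting $T\to\infty$ proves the lemma. □

By (8), Lemma 4 and Lemma 1,

$$\tilde R\le2\int_0^\infty Z(v)\,dv=4\delta R.$$

This proves the theorem for $\delta>1/2$.

**Step 4: The case $\delta\le1/2$.** As in Step 2, $\mathbb E[q_k\tilde m_k]$ is nonincreasing in $k$. Duplicate $i$ therefore contributes at most $\mathbb E[\delta^{T_{i,0}}m(\xi_i)]$ to $\tilde R$. Form the queue with $N_i(v)=\mathbf 1\{m(\xi_i)>v\}$. By (7),

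$$
\tilde R\le\int_0^\infty\sum_{t\ge0}\delta^t\Pr\big(W_t(v)\ge1\big)\,dv.
$$

The decision maker starts at most one new arm per period. By induction, in period $t$ she holds at least $W_t(v)$ arms that have never been pulled and have $m(\xi_i)>v$. Since $\chi^*$ is myopic, $W_t(v)\ge1$ implies $m_t>v$. Hence

$$\tilde R\le\sum_{t\ge0}\delta^t\,\mathbb E[m_t]=\frac{R}{1-\delta}.\qquad ■$$

### 3.4 Proof of Theorem 2

Let $C=1/c$. The function $w^2/(w-\delta)$ is minimized on $[1,\infty)$ at $w=\max\{2\delta,1\}$, where it equals $1/c(\delta)$. Since $C<1/c(\delta)$, the function $w-C+\delta C/w$ is positive on $[1,\infty)$. It is also continuous and tends to infinity. So there is $\varepsilon>0$ such that

$$
C-\frac{\delta C}{w}\le w-2\varepsilon\qquad\text{for all }w\ge1. \tag{10}
$$

**The environment.** There are generations $n,n-1,\dots,0$, which become current in that order. Generation $j\ge1$ has parameters $\mu_j>0$ and $0<\eta_j<\min\{\mu_j,1\}$. Its scale $y_j$ is defined by $y_n=1$ and $y_{j-1}=\mu_jy_j/\eta_j$.

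In period $0$, generation $n$ is current and a safe arm paying $1$ arrives. In each period in which generation $j\ge1$ is current, one long shot arrives. Its quality is $y_{j-1}$ with probability $\eta_j$, and zero otherwise. When the decision maker tests a long shot of the current generation and it succeeds, the next generation becomes current in the following period. Nothing arrives in generation $0$.

Condition 1 holds. While generation $j$ is current, every arm other than an untested long shot of that generation pays at most $y_j$.

**The rival.** In each generation $j\ge1$, let the rival test each new duplicate until one succeeds, and then keep it until the generation ends. In generation $0$, let him pull the zero arm. Conditional on the decision maker's history, his expected reward $k$ periods into generation $j$ is $y_jb_j(k)$, where

$$
b_j(k)=\mu_j\,\frac{1-(1-\eta_j)^{k+1}}{\eta_j}\le\mu_j(k+1).
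$$

Define $h_j=(1-\delta)\sum_k\delta^k(1-\eta_j)^kb_j(k)$. Then

$$
h_j\le\frac{\mu_j}{1-\delta},\qquad\text{and}\qquad h_j\to\frac{\mu_j}{1-\delta}\ \text{ as }\eta_j\to0. \tag{11}
$$

**The recursion.** Set $z_0=C$ and $w_j=(1-\delta)C+\delta z_j$. Given $w_{j-1}>0$, set

$$
\mu_j=\frac{(1-\delta)C}{w_{j-1}},\qquad z_j=C-h_j.
$$

I claim that, from any history at which generation $j$ begins, $C$ times the decision maker's continuation payoff minus the rival's is at most $z_jy_j$, whatever her policy. This is clear for $j=0$.

Suppose the claim holds for $j-1$, and consider a period of generation $j$. If she tests a current long shot, her weighted reward plus the bound on the continuation after a success is

$$
(1-\delta)C\mu_jy_j+\delta\eta_jz_{j-1}y_{j-1}=\mu_jw_{j-1}y_j=(1-\delta)Cy_j.
$$

If she pulls any other arm, her weighted reward is at most $(1-\delta)Cy_j$ and the generation continues.

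Let $p_k$ be the probability that the generation is still current after $k$ periods. Then $(1-\eta_j)^k\le p_k\le1$. The difference in the claim is therefore at most

$$
(1-\delta)\,y_j\sum_k\delta^kp_k\big(C-b_j(k)\big)\le(C-h_j)\,y_j,
$$

as required.

**Choosing the parameters.** By (11), $z_j\ge C-C/w_{j-1}$, with equality in the limit as $\eta_j\to0$. As long as $w_{j-1}\ge1$, (10) allows $\eta_j$ to be chosen so that

$$
(1-\delta)C\le w_j\le w_{j-1}-\varepsilon.
$$

Starting from $w_0=C$, we thus reach some $n\ge1$ with $0<w_{n-1}<1$. Then $C-C/w_{n-1}<0$, so $z_n<0$ for small $\eta_n$. In the resulting environment, every policy $\chi$ satisfies $C R^\chi-B^\chi\le z_n<0$. ■

### 3.5 The choice of discount factor

The same environments show that no other Gittins index attains the guarantee.

**Proposition 1.** *Let $\delta>1/2$, $\rho\in[0,1)$ and $\beta=(1-\rho)/(1-\delta)$. The $\rho$-index policy guarantees at most $1-\delta$ if $\delta\beta<1$, and at most $(\beta-1)/(\delta\beta^2)$ otherwise. In particular, the ordinary Gittins policy guarantees at most $1-\delta$, and $\rho=2\delta-1$ is the only value of $\rho$ that guarantees $1/(4\delta)$.*

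**Proof.** Use the environment of Section 3.4 with a common small $\eta$, but draw each generation's parameter independently when that generation begins. Let it be $\mu=1-\rho+\rho\eta+\eta$ with probability $\pi$, and $\mu=1-\rho+\rho\eta-\eta$ otherwise. By (1), in the first case the policy tests long shots until one succeeds. In the second case it keeps its safe reward forever.

Let $R_n$ and $B_n$ be the limits, as $\eta\to0$, of her payoff and of the payoff of the rival described above. Put $\lambda=\pi\delta\beta$. Conditioning on the first generation gives $R_0=1$, $B_0=0$, and

$$
R_n=1-\pi\rho+\lambda R_{n-1},\qquad B_n=\beta+\lambda B_{n-1}.
$$

If $\lambda\le1$, then $R_n/B_n\to(1-\pi\rho)/\beta$ as $n\to\infty$.

If $\delta\beta<1$, take $\pi=1$, which gives the limit $1-\delta$. This case includes $\rho=\delta$. Otherwise take $\pi=1/(\delta\beta)$, which gives $(\beta-1)/(\delta\beta^2)$. Finally, $1-\delta<1/(4\delta)$, and $(\beta-1)/\beta^2<1/4$ unless $\beta=2$. ■

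## 4 Costly search on the job

Suppose now that the decision maker controls search. At the start of each period, she chooses a search action and pays a bounded cost. New arms then arrive, and she pulls one arm.

The costs, the arrivals, and any signals about future searches may depend arbitrarily on calendar time, on her search actions, and on the results of earlier searches. Thus there may be many correlated search channels, variable intensities, and delays. Given her search actions, however, the search process is independent of the pulls and their outcomes. A *joint policy* may base both decisions on the entire history. Write $R$ and $K$ for its normalized expected discounted rewards and search costs.

**Theorem 3.** *Suppose that Condition 1 holds and that the search process is as just described. For every joint policy with rewards $R$ and costs $K$, there is a joint policy that*

1. *pulls arms according to $\chi^*$;*
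2. *chooses search actions without regard to the outcomes of its pulls; and*
3. *has costs $K$ and rewards at least $c(\delta)R$.*

**Proof.** The decision maker simulates a duplicate of each arm that arrives, and runs the given policy on the duplicates. She carries out the search actions it prescribes, but makes her real pulls according to $\chi^*$.

The real search process and the simulated pulls have the same joint law as under the given policy. The costs are therefore $K$, and the simulated rewards are $R$.

Regard the simulated policy as the rival. Arrivals now depend on the past transitions of the duplicates, but neither the arrivals nor the simulated pulls anticipate any transition. Hence (P1)–(P3) hold. The proof of Theorem 1 uses only these properties, so her real rewards are at least $c(\delta)R$. ■

Her net payoff is thus at least $c(\delta)\big(R-K/c(\delta)\big)$, for any joint policy she chooses to simulate. Since $c(\delta)>1/4$, with nonnegative costs she can secure one quarter of any net payoff that is attainable when all search costs are multiplied by four. When search is free, she can secure a fraction $c(\delta)$ of any attainable payoff. Knowledge of the technology is needed only for the search decisions.

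## 5 Other extensions

**Guarantees after every history.** The policy $\chi^*$ depends only on the current states of the arms. At any history, the available arms can be treated as the initial pool of a new environment. Theorem 1 therefore also applies to every continuation problem, with the rival starting from duplicates of the current pool.

**Learning by doing.** Let $\delta>1/2$ and $\rho=2\delta-1$. Weaken the inequality in Condition 1 to $\mathbb E[m(\omega')\mid\omega]\le g\,m(\omega)$, where $1\le g<1/\delta$. Then $g^{-k}\,\mathbb E[q_k\tilde m_k]$ is nonincreasing in $k$. Comparing the geometric distributions with parameters $\delta g$ and $\rho g$ shows that (5) holds once its right side is multiplied by $(1-\rho g)/(2(1-\delta g))$. The rest of the proof is unchanged. The same policy therefore satisfies

$$
R^{\chi^*}\ge\frac{1-\delta g}{2\delta\,(1-\rho g)}\,B^{\chi^*}.
$$

I do not claim that this bound is sharp for $g>1$.

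## 6 Concluding remarks

When search runs in parallel with experimentation, a decision maker facing learning arms can protect herself against every search technology by changing one parameter in the Gittins rule. Doubling her impatience, up to full myopia, secures the fraction $c(\delta)$ of the value of the opportunities she receives. No policy secures more.

Two questions remain open. The first is the best guarantee when arrivals are exogenous, for which Theorem 1 gives only a lower bound. The second is the best guarantee when search displaces pulls, as in Fershtman and Pavan (2019), and its technology is unknown.

## Appendix

**Proof of Lemma 2.** For $0\le v\le\sup m$, let

$$J(\omega,v)=\sup_{\tau\ge0}\mathbb E\Big[\sum_{k<\tau}\rho^k\big(m(\omega_k)-v\big)\,\Big|\,\omega_0=\omega\Big].$$

This function is bounded and nonnegative. It vanishes when $\mathcal G(\omega)\le v$, and it satisfies

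$$J(\omega,v)\ge m(\omega)-v+\rho\,\mathbb E[J(\omega',v)\mid\omega].$$

Put $J_k=J(\tilde\omega_k,\gamma_k)$, so that $J_0=0$. We have $J(\tilde\omega_{k+1},\gamma_k)=J_{k+1}$, because either $\gamma_{k+1}=\gamma_k$ or both sides are zero. By (P3),

$$
\mathbb E[q_k(\tilde m_k-\gamma_k)]\le\mathbb E[q_k(J_k-\rho J_{k+1})].
$$

Multiplying by $\rho^k$ and summing,

$$
\sum_{k\ge0}\rho^k\,\mathbb E[q_k(\tilde m_k-\gamma_k)]\le\sum_{k\ge1}\rho^k\,\mathbb E[(q_k-q_{k-1})J_k]\le0.\qquad □
$$

**Proof of Lemma 3.** Let $x=(1+\rho^\ell)/2$, which lies in $[1/2,\delta]$. Let $N=N(\ell)$ be supported on two consecutive positive integers $n$ and $n+1$, with probabilities chosen so that $\mathbb E[\delta^N]=x$.

*Part (a).* Set $d_k=\delta^k\Pr(N>k)-\rho^k\mathbf 1\{k<\ell\}$. Then

$$
\sum_kd_k=\frac{1-x}{1-\delta}-\frac{1-\rho^\ell}{1-\rho}=0.
$$

Also, $d_k\ge0$ for $k<n$ and $d_k\le0$ for $k>n$. Hence $\sum_kd_kq_k=\sum_kd_k(q_k-q_n)\ge0$.

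*Part (b).* We have $\mathbb E[r^N]=\varphi(x)$, where $\varphi$ is the piecewise linear function through the points $(\delta^j,r^j)$. Its slope on $[\delta^{j+1},\delta^j]$ is $-\rho^{-j-1}$, so $\varphi$ is convex. The claimed bound equals $(2\rho+1-2x)/\rho^2$, which is affine in $x$. It therefore suffices to check the endpoints $x=\delta$ and $x=1/2$.

At $x=\delta$, the inequality reads $\delta/\rho\le1/\rho$, which holds.

At $x=1/2$, choose $j\ge1$ with $\delta^{j+1}\le1/2<\delta^j$. Then

$$
\varphi(1/2)=r^j+\frac{\delta^j-1/2}{\rho^{j+1}}=\frac{2\delta^{j+1}-1/2}{\rho^{j+1}}.
$$

The required bound $\varphi(1/2)\le2/\rho$ is thus equivalent to

$$
\delta^{j+1}-\rho^j\le\frac14. \tag{12}
$$

If $j=1$, the left side of (12) is $(1-\delta)^2\le1/4$.

If $j\ge2$, put $u=(1-\delta)/\delta$. Then $(1+u)^j=\delta^{-j}<2$, so $ju<1$ and $u<1/2$. Since $\rho=\delta^2(1-u^2)$,

$$
\frac{\rho^j}{\delta^{2j}}=(1-u^2)^j\ge1-ju^2\ge1-u\ge\frac1{(1+u)^2}=\delta^2.
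$$

The last inequality holds because $(1-u)(1+u)^2=1+u-u^2-u^3\ge1$ for $0\le u\le1/2$. Therefore

$$\rho^j\ge(\delta^{j+1})^2\ge\delta^{j+1}-\frac14,$$

which is (12). □
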